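# Exact Recovery by the Fixed-Point Proximity Algorithm for $\ell_0$ Regularization Where Global Minimizers Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of the local minimizers that the fixed-point proximity algorithm finds for the $\ell_0$ tight frame model. Fang, Xu and Yan observed numerically that they restore images better than global minimizers of the $\ell_1$ model. We prove this for periodic textures and sliding-window frames, when the envelope parameter decreases like $1/k$. With the classical sliding Fourier frame and a fixed, sufficiently large window, the algorithm recovers stripe patterns exactly across arbitrarily wide gaps. With frames of small leakage and windows of polylogarithmic size, the inexact algorithm recovers sparse textures from blurred, noisy and incomplete data, with the error of an oracle that knows the support. In contrast, every global minimizer of the $\ell_1$ model, of the $\ell_0$ model, and of the model that the algorithm itself minimizes has constant relative error in a large hole, for all parameter values. In noisy deblurring of an image with $m$ pixels, the gain over the best $\ell_1$ solution is $10\log_{10}m-O(\log\log m)$ dB.

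## 1 Introduction

Many image restoration methods rest on the sparsity of images in redundant tight frames. Sparsity is usually promoted by the $\ell_1$ norm, which gives a convex problem but also shrinks the large coefficients. The shrinkage is most visible where data are missing: a signal restored in this way loses amplitude toward the middle of a gap [16]. The $\ell_0$ norm has no such bias, and $\ell_0$ frame models have repeatedly done better in experiments [6, 17, 19].

Shen, Xu and Zeng [17] replaced the $\ell_0$ norm by its Moreau envelope and solved the resulting model by a fixed-point proximity algorithm (FPPA). Fang, Xu and Yan [6] proved that an inexact FPPA still converges to a local minimizer. They reported that in deblurring this local minimizer beats the global minimizer of the $\ell_1$ model by about 1 dB. Convergence alone cannot explain this, because minimizing the smooth part of the objective over any prescribed support produces a local minimizer.

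Existing recovery theory does not explain it either. Guarantees for thresholding and $\ell_0$ methods [7, 11] use restricted isometry or coherence conditions of the kind under which $\ell_1$ minimization also succeeds [4]. Guarantees for missing data require randomly placed samples [3], a missing set of small local density [1, 5], or gaps narrower than the frame atoms [12]. Guleryuz [8] found experimentally that iterated hard thresholding with a decreasing threshold continues textures into missing blocks. We know of no proof that it does so beyond the reach of the atoms.

The aim of this paper is to prove that it does, and that no global minimizer can. We obtain three results for periodic textures.

- Global minimizers of the $\ell_1$ model, the $\ell_0$ model and their Moreau envelopes fail in every hole whose size exceeds a power of the window size (Theorem 1).
- With the sliding Fourier frame, the FPPA recovers stripe patterns exactly across arbitrarily wide gaps (Theorem 2).
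- With frames of small leakage, the inexact FPPA attains oracle accuracy for general blurs and masks, in any dimension and with noise (Theorem 3).

The mechanism is that the thresholded iteration acts as a heat flow on the amplitudes of the true bands. The wrong bands see only the gradient of these amplitudes, which decays as fast as the threshold. The edge of the support is a free boundary, similar to the flame front of [2]. We control it by a flux balance in Theorem 2 and by a discrete form of Hamilton's gradient estimate [9] in Theorem 3. Related estimates for linear random walks appear in [10].

The paper has six sections. Section 2 describes the models and treats their global minimizers. Section 3 introduces the algorithm and analyzes it for the sliding Fourier frame. Section 4 contains the general recovery analysis, which Section 5 applies to deblurring and inpainting. Section 6 concludes.

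## 2 Sparse Regularization Models

In this section we define the frames, images and models, and bound the accuracy of global minimizers.

An image is a function on $X:=(\mathbb Z/N\mathbb Z)^d$, which has $m:=N^d$ pixels. We write $|x|$ for the maximum-norm distance from $x$ to $0$. Fix integers $2\le P\le L\le N/2$ with $P\mid N$, and put $M:=P^d$ and $Q:=\{0,\dots,L-1\}^d$. A *window* is a set $W\subseteq Q$ with exactly one point in each residue class modulo $P$. The usual choice is $L=P$ and $W=Q$.

Let $\phi_1,\dots,\phi_M$ be *patterns*, that is, images that are $P$-periodic in each coordinate and satisfy $\langle\phi_i,\phi_j\rangle=m\delta_{ij}$. The matrix $D$ has the rows
$$d_{x,j}:=M^{-1}\mathbf 1_{x+W}\,\phi_j,\qquad x\in X,\quad 1\le j\le M.$$
A coefficient vector $u$ thus consists of $M$ *bands* $u_j:X\to\mathbb R$. The patterns form an orthogonal basis on each translate of $W$, so
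$$\sum_j|(Dv)_j(x)|^2=\frac1M\sum_{t\in x+W}|v(t)|^2,\qquad \sum_x d_{x,j}=\phi_j,\qquad \langle d_{x,i},\phi_j\rangle=\delta_{ij}.\tag{2.1}$$
In particular $D^\top D=I$ and $\|Dv\|_\infty\le\|v\|_\infty$.

The unknown image and the data are
$$v^*=\sum_{j\in S}c_j\phi_j,\qquad y=Bv^*+\xi,\tag{2.2}$$
where the set $S$ of $s\ge1$ indices and the numbers $c_j\neq0$ are unknown. By (2.1), the support of $Dv^*$ is $X\times S$. The fidelity $\psi$ is $\frac12\|\cdot-y\|_2^2$ or, for exact data, the indicator function of $\{y\}$.

The model of [6] minimizes
$$F(u,v):=\psi(Bv)+\frac{\lambda}{2\gamma}\|u-Dv\|_2^2+\lambda\|u\|_0 .\tag{2.3}$$
After minimization in $u$ it takes the form
$$\operatorname{argmin}_v\Big\{\psi(Bv)+\sum_{x,j}\varphi\big(|(Dv)_j(x)|\big)\Big\}\tag{2.4}$$
with $\varphi(r)=\lambda\min\{r^2/(2\gamma),1\}$. We call $\varphi$ *admissible* if $\varphi(0)=0$, $\varphi$ is positive and nondecreasing on $(0,\infty)$, and $\varphi(r)/r^2$ is nonincreasing. The $\ell_0$ and $\ell_1$ penalties and their Moreau envelopes are admissible for all positive parameters.

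**Theorem 1.** *Let $\varphi$ be admissible, let $\hat v$ be a global minimizer of (2.4), and let $\nu_*^2:=\sum_j|c_j|^2$ be the mean square of $v^*$.*

*(a) Suppose that $B$ annihilates all images supported in $\Omega_R:=\{|t|\le R\}$, where $R$ is an integer with $CLM\le R<N/2$ and $C$ depends only on $d$. Then*
$$\frac1{|\Omega_R|}\sum_{t\in\Omega_R}|\hat v(t)-v^*(t)|^2\ge\frac{\nu_*^2}{8\cdot3^d}.$$
*This also holds for complex patterns and for any translate of $\Omega_R$.*

*(b) Suppose that $\psi$ is quadratic, $\varphi(r)=\lambda r$, $\|B\|_2\le1$ and $\|B^\top\xi\|_2\le\|v^*\|_2$. Then, for every $\lambda>0$,*
$$\|\hat v-v^*\|_2\ge\frac{\|B^\top\xi\|_2}{5\sqrt M}-\frac{|\langle B^\top\xi,v^*\rangle|}{\|v^*\|_2}.$$

*Proof.* Let $\nu(x)$ and $e(x)$ be the root mean squares of $\hat v$ and of $h:=\hat v-v^*$ on $x+W$. Then $|\nu(x)-\nu_*|\le e(x)$.

(a) We use the hole-filling argument [18]. By (2.1) and admissibility, the penalty of the window at $x$ lies between $\varphi(\nu(x))$ and $M\varphi(\nu(x))$. Put $\mathcal E(r):=\sum_{x\in\Omega_r}\varphi(\nu(x))$.

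For an integer $L\le r\le R-2L$, set $\hat v$ to zero on $\Omega_r$. This leaves the fidelity and the windows with $x\notin\Omega_{r+L}$ unchanged. It empties the windows with $x\in\Omega_{r-L}$, and it increases no $\nu(x)$. Minimality gives $\mathcal E(r+L)\le M(\mathcal E(r+L)-\mathcal E(r-L))$, that is, $\mathcal E(r-L)\le(1-1/M)\mathcal E(r+L)$. Iterating,
$$\mathcal E(R/2)\le \exp\big(-R/(8LM)\big)\,\mathcal E(R-L).\tag{2.5}$$

Let $n_0:=|\Omega_{R/2}|\ge3^{-d}|\Omega_R|$. If the claim fails, then $\sum_{x\in\Omega_{R-L}}e(x)^2\le n_0\nu_*^2/8$. Hence $\nu\ge\nu_*/2$ on at least half of $\Omega_{R/2}$, and $\mathcal E(R/2)\ge n_0\varphi(\nu_*)/8$. Also $\varphi(\nu)\le2\varphi(\nu_*)(1+e^2/\nu_*^2)$, so $\mathcal E(R-L)\le3^{d+1}n_0\varphi(\nu_*)$. For large $C$ these bounds contradict (2.5).

(b) Put $\zeta:=B^\top\xi$ and $b:=|\langle\zeta,v^*\rangle|/\|v^*\|_2$. We may assume $\|h\|_2\le\|v^*\|_2/2$. Optimality gives $\zeta-B^\top Bh=\lambda D^\top z$ with $\|z\|_\infty\le1$ and $\langle z,D\hat v\rangle=\|D\hat v\|_1$. Pairing with $\hat v$ yields
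$$\lambda\|D\hat v\|_1\le(b+2\|h\|_2)\|v^*\|_2.$$
On the other hand, $\|D\hat v\|_1\ge\sum_x\nu(x)\ge\sqrt m\,(\|v^*\|_2-\|h\|_2)$. Thus $\lambda\sqrt m\le2b+4\|h\|_2$, and
$$\|\zeta\|_2\le\|h\|_2+\lambda\sqrt{mM}\le5\sqrt M(\|h\|_2+b).\qquad\square$$

## 3 Fixed-Point Proximity Algorithm with Continuation

In this section we describe the algorithm and show that, with the sliding Fourier frame, it escapes the limitation in Theorem 1(a).

Starting from $v^0:=B^\top y$ and $u^0:=Dv^0$, we compute for $k\ge1$
$$u^k\in\operatorname{prox}_{\alpha\gamma_k\|\cdot\|_0}\big((1-\alpha)u^{k-1}+\alpha Dv^{k-1}\big),\tag{3.1}$$
$$v^k=\operatorname{prox}_{(\gamma_k/\lambda)\,\psi\circ B}\big(D^\top u^k\big),\tag{3.2}$$
where $\alpha\in(0,1]$. Step (3.1) is hard thresholding at the level $\tau_k:=\sqrt{2\alpha\gamma_k}$. This is the iteration of [6, 17], except that $\gamma_k$ decreases during the first $k_*$ steps:
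$$\tau_k=\tau/\sqrt{\min\{k,k_*\}}.\tag{3.3}$$

For the rest of this section let $d=2$, $L=P$ and $\phi_{j,l}(t):=e^{2\pi\mathrm i(jt_1+lt_2)/P}$. Transposes become adjoints, and a coefficient is kept exactly when its modulus exceeds $\tau_k$. Let
$$v^*=\sum_{l=0}^{P-1}c_l\,\phi_{j_l,l},\tag{3.4}$$
with arbitrary integers $j_l$ and complex numbers $c_l$. This class contains every stripe pattern $g(t_2+jt_1)$ with $j\in\mathbb Z$ and a $P$-periodic profile $g$. The operator $B$ deletes all pixels whose coordinate $t_1$ lies in an interval of length $R$. We take $\xi=0$ and the indicator fidelity, so (3.2) restores the known pixels in $D^\top u^k$.

**Theorem 2.** *There are absolute constants $P_0$ and $C$ with the following property. Suppose that $P\ge P_0$, $14P\le R\le N-P$, $\alpha=1$ and $\tau\ge C\max_l|c_l|$, and that $k_*$ is infinite or sufficiently large. Then $u^k$ vanishes outside the support of $Dv^*$ for all $k\ge1$, and $(u^k,v^k)$ converges to $(Dv^*,v^*)$.*

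The limit is a local minimizer of (2.3). By Theorem 1(a), no global minimizer of any model (2.4) is close to it once $R/P^3$ is large.

We first reduce the theorem to one dimension. Put the origin of the $t_1$-axis at the centre of the gap, and index windows by their centres. Since $N-R\ge P$, we may work on the line, with sequences defined on $\mathbb Z$ or $\mathbb Z+\frac12$. Write $a'(z):=a(z+\frac12)-a(z-\frac12)$, and for $\zeta^P=1$ put
$$\hat a(x,\zeta):=\frac1P\sum_{n=0}^{P-1}a\Big(x-\frac{P-1}2+n\Big)\zeta^n,\qquad Aa(x):=\hat a(x,1).$$

Consider an image $\sum_lc_la_l(t_1)\phi_{j_l,l}$. By orthogonality in $t_2$, its coefficient in band $(j_l,l)$ is $c_lAa_l(x)$. Its coefficient in any other band $(j,l)$ has modulus $|c_l\hat a_l(x,\zeta)|$ for some $\zeta\neq1$. We may therefore treat one $l$ with $c_l\ne0$ at a time, and rescale so that $|c_l|=1$.

Define $a^k:=1$ outside the gap for all $k$, $a^0:=0$ in the gap, and
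$$w^k:=(Aa^{k-1})\,\mathbf 1_{\{Aa^{k-1}>\tau_k\}},\qquad a^k:=Aw^k\ \text{ in the gap}.\tag{3.5}$$
The algorithm follows (3.5) provided that
$$|\hat a^k(x,\zeta)|\le\tau_{k+1}\quad\text{for all } k,\ x \text{ and }\zeta\ne1.\tag{3.6}$$
By induction, $a^k$ and $w^k$ take values in $[0,1]$, are even, and are nondecreasing both in the distance from the origin and in $k$.

The kernel of $A^2$ is $q/P^2$, where $q:=(P-|z|)_+$. The kernel $\rho(z):=q(q^2-1)/(6P^2)$ satisfies $\rho*a''=A^2a-a$. We call $\Phi^k:=\rho*(a^k)'$ the *flux* and put $I_k:=\max|\Phi^k|$. In the next two lemmas $P$ and $\tau$ exceed large absolute constants.

**Lemma 1.** *The sequence $I_k$ is nonincreasing. If $k<k_*$ and $\tau_{k+1}\le0.33$, then $I_k\le0.335P\tau_{k+1}$. Moreover, $|\rho*(w^k)'(z)|\le I_k$ for $k\ge1$ and $|z|\le R/2-2P$.*

*Proof.* Let $r^k:=Aa^k-w^{k+1}\ge0$. The difference $(\Phi^k)'=A^2a^k-a^k$ is nonpositive outside the gap. In the gap it equals $a^{k+1}-a^k+Ar^k\ge0$. Since $\Phi^k$ is odd and finitely supported,
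$$2I_k=\sum_{t\notin\rm gap}(1-A^2a^k)=\sum_{t\in\rm gap}(A^2a^k-a^k)\le\mu_{k+1}-\mu_k+\sum_xr^k(x),\tag{3.7}$$
where $\mu_k:=\sum_{\rm gap}a^k$. The first expression is nonincreasing in $k$.

Suppose that $\tau_{k+1}\le1/3$ and that $w^{k+1}$ has a zero. Let $x_0$ be its largest zero. Write $a^k=Aw^k+h$, where $h\ge0$ is supported outside the gap, and put $a_+:=A(w^k\mathbf 1_{x>0})+h\mathbf 1_{t>0}$. By symmetry,
$$\sum_xr^k(x)\le2\sum_{x\le x_0}Aa_+(x).$$
Number the sites by $n=1,2,\dots$, going left from the right end of the window at $x_0$. The sequence $w^k\mathbf 1_{x>0}$ is nondecreasing and vanishes for $x\le x_0$. Hence, on these sites, the first term of $a_+$ is a nonnegative combination of the functions $(q-n)_+$ with $q\le P$, whose barycentres are $(q+1)/3$. The second term is supported in $n\le P/3$, because $Aa^k(x_0)\le1/3$. It follows that
$$\sum_{x\le x_0}Aa_+(x)=\frac1P\sum_nn\,a_+(n)\le\frac{P+1}3Aa_+(x_0)\le\frac{P+1}3\tau_{k+1}.$$
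If $w^{k+1}$ has no zero, then $r^k=0$.

Since $a^{k+1}\le A^2a^k$ in the gap, $a^k(t)$ is at most the probability that the random walk with kernel $A^2$, started at $t$, leaves the gap within $k$ steps. Kolmogorov's inequality gives $\mu_k\le CP\sqrt k$.

Now let $\tau_{k+1}\le0.33$, which forces $k$ to be large. Averaging (3.7) over the indices in $[0.999k,k]$, we obtain
$$I_k\le CP/\sqrt k+1.001\tfrac{P+1}3\tau_{k+1}\le0.335P\tau_{k+1}.$$

Finally, let $\Psi:=\rho*(w^k)'$. For windows inside the gap, $\Psi'=Aa^k-w^k\ge0$. Also $A\Psi=\Phi^k$ on $|z|\le R/2-P$. Thus $0\le\Psi(z)\le A\Psi(z+\frac{P-1}2)\le I_k$ for $0\le z\le R/2-2P$, and $\Psi$ is odd. $\square$

To pass from the flux to the coefficients we need two kernel inequalities. Let $\beta$ be the kernel of $A^3$, and define $\nu(z):=1.1(1.08P-|z|)_+/P^2$ on the same lattice.

**Lemma 2.** *(a) For $0<n<P$, we have $\sin(\pi n/P)\le18.7P^{-2}\sum_{P/4\le i\le3P/4}\rho(i-n)$.*

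*(b) The even kernel $\vartheta:=12P^{-2}\nu*\rho-\beta$ is nonincreasing in $|z|$, and $\sum\nu\le1.29$.*

*Proof.* (a) By uniform convergence of Riemann sums, it suffices to show that
$$\cos\pi z\le V(z):=3.1\int_{-1/4}^{1/4}(1-|z-\omega|)^3\,d\omega\qquad(0\le z\le\tfrac12).$$
For $z\le\frac14$,
$$V(z)=1.55\big(\tfrac{175}{256}-\tfrac{27}8z^2-z^4\big)\ge1.059-5.33z^2\ge1-4.6z^2\ge\cos\pi z.$$
For $z\ge\frac14$, we have $V(z)=0.775\big(2(1-z)^3+(1-z)/8\big)$, and $V(z)-\cos\pi z$ is convex. At $z=0.3$ this difference exceeds $0.011$ and its derivative lies in $(0,0.17)$. So it is positive on $[\frac14,\frac12]$.

(b) We have $\sum\nu\to1.1\cdot1.08^2<1.29$ as $P\to\infty$. Uniformly for $z\ge0$, the quantity $-P^2\beta'(Pz)$ tends to $\min\{2z,(\frac32-z)_+\}$, and $-12(\nu*\rho)'(Pz)$ tends to
$$H(z)=\begin{cases}1.1\big(1-(1-z)_+^4-\frac12(z-0.08)_+^4\big),&z\le1.08,\\ 0.55\,(2.08-z)_+^4,&z\ge1.08.\end{cases}$$
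On $[0,1.08]$ the function $H$ is concave, with $H(0)=0$, $H(\frac12)>1.01$ and $H(1.08)=0.55>0.42$. For $q:=2.08-z$ we have $0.55q^4-q+0.58\ge0.58-\frac34(2.2)^{-1/3}>0$. So $H$ is strictly the larger limit on $(0,\frac32]$.

Near the origin, $P^3|\beta''|\le2$, while $-12P(\nu*\rho)''(Pz)$ tends uniformly to $H'(z)$, and $H'(0)=4.4$. Hence $\vartheta$ is concave there. For $z\ge\frac32$, we have $\beta'(Pz)=0$, and $\nu*\rho$ is nonincreasing because it is a convolution of even unimodal kernels. Therefore $\vartheta'\le0$ on the positive axis for large $P$. $\square$

*Proof of Theorem 2.* Let $k_*=\infty$ first, and take $P$ so large that $P\sin(\pi/P)>3.14$. We verify (3.6).

The sequence $1-a^k$ is an average of indicators of intervals, so $|\hat a^k(x,\zeta)|\le1/3.14$. We may thus assume $\tau_{k+1}\le0.32$. Then $k$ is large, and Lemma 1 applies to both $k$ and $k-1$. Summation by parts gives
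$$\hat a^k(x,\zeta)=-\frac1P\sum_{n=1}^{P-1}(a^k)'\Big(x-\frac P2+n\Big)\frac{\zeta^n-1}{\zeta-1}.\tag{3.8}$$
By symmetry we take $x\ge0$.

Suppose $x\ge2P$. Up to sign, the fraction in (3.8) is a sum of at most $\min\{n,P-n\}$ distinct $P$th roots of unity. Its modulus is therefore at most $\sin(\pi n/P)/\sin(\pi/P)$. Since $(a^k)'\ge0$ on the positive axis, Lemma 2(a) yields, for large $P$,
$$|\hat a^k(x,\zeta)|\le\frac{18.7}{3.14P^2}\sum_{P/4\le i\le3P/4}\Phi^k\Big(x-\frac P2+i\Big)\le\frac{9.35\cdot0.335}{3.14}\Big(1+\frac2P\Big)\tau_{k+1}<\tau_{k+1}.$$

Suppose $x<2P$, and let $0\le z\le2.5P$. For windows inside the gap, $0\le A^2w^{k-1}-w^k\le\tau_k$. Therefore
$$P(a^k)'(z)=w^k(z+\tfrac P2)-w^k(z-\tfrac P2)\le\tau_k+P\,\beta*(w^{k-1})'(z).$$
The sequence $(w^{k-1})'$ is odd and nonnegative on the positive axis, so Lemma 2(b) gives $\vartheta*(w^{k-1})'(z)\ge0$. Using the last statement of Lemma 1 and $R\ge14P$, we get
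$$P(a^k)'(z)\le\tau_k+12\cdot1.29\,I_{k-1}/P\le6.19\tau_k\le6.2\tau_{k+1}.$$
For $|\eta|=1$, the function $c\mapsto\frac1P\sum_{n=0}^{P-1}|\operatorname{Re}(\eta\zeta^n)-c|$ is convex and equals $1$ at $c=\pm1$. So it is at most $1$ at $c=\operatorname{Re}\eta$. With (3.8) this shows
$$|\hat a^k(x,\zeta)|\le\frac{6.2\,\tau_{k+1}}{P|\zeta-1|}<\tau_{k+1}.$$

This proves (3.6). Since $\tau_k\to0$, the increasing limit $a$ of the $a^k$ satisfies $A^2a=a$ in the gap. The maximum principle gives $a\equiv1$.

Finally, let $k_*$ be finite and so large that $\tau_{k_*}\le0.32$ and $w^{k_*}$ has no zero. The flux bound persists for $k\ge k_*$ because $I_k$ is nonincreasing. No later $w^k$ has a zero, so the same argument applies. $\square$

## 4 Recovery Analysis

In this section we treat general textures, general operators $B$, noise and inexact steps. The patterns are real and the fidelity is quadratic. We replace (3.2) by the gradient test of [6],
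$$\Big\|\frac\lambda{\gamma_k}(v^k-D^\top u^k)+B^\top(Bv^k-y)\Big\|_2\le e_k.\tag{4.1}$$
The descent test of [6] is not needed, and ties in (3.1) may be broken arbitrarily.

Write $\bar w$ for the mean of $w$ over $X$, and put
$$K(z):=\frac{|Q\cap(Q+z)|}{L^{2d}},\qquad\Gamma_{ij}(x,z):=\langle d_{x,i},d_{x+z,j}\rangle-\delta_{ij}K(z).$$
We assume that neither the frame nor the operator leaks much from one band into another.

**(A1)** $\sum_z\max_{x,i,j}|\Gamma_{ij}(x,z)|\le\varepsilon$.

**(A2)** $\|B^\top B\|_{\infty\to\infty}\le1$, and for each $j\in S$ there is $\omega_j:X\to[0,1]$ with $\bar\omega_j\ge p>0$ such that $|\langle d_{x,i},B^\top B\phi_j\rangle-\delta_{ij}\omega_j(x)|\le\varepsilon$ for all $x$ and $i$.

Only the mean of $\omega_j$ is bounded below, so $B$ may be blind to most of the image. Section 5 gives examples.

We scale the image so that $c_{\min}\le|c_j|\le1$ for $j\in S$, and put
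$$\Lambda:=\log m,\qquad\Upsilon:=\Big\|\sum_{j\in S}|\phi_j|\Big\|_\infty+\|B^\top y\|_\infty\ \ge1.$$
The *oracle estimator* $v^{\rm or}$ minimizes $\|Bv-y\|_2$ over $V_S:=\operatorname{span}\{\phi_j:j\in S\}$.

**Theorem 3.** *There is a constant $C_0=C_0(d,\alpha)$ with the following property. Suppose that (A1) and (A2) hold, that $e_k\le\tau$ and $e_k\to0$, and that*
$$\max\Big\{C_0s\varepsilon\sqrt\Lambda,\ 4\|DB^\top\xi\|_\infty,\ \frac1m\Big\}\le\tau\le\frac{p\,c_{\min}}{C_0\Lambda^3},\tag{4.2}$$
$$\lambda\ge C_0\tau\Upsilon,\qquad C_0s\Lambda\Big(\frac N{L\tau}\Big)^2\le k_*\le m^{10}.\tag{4.3}$$
*Then every sequence satisfying (3.1), (3.3) and (4.1) has these properties.*

*(a) The support of $u^k$ is contained in $X\times S$ for $k\ge1$, and equals $X\times S$ for $k\ge k_*/2$.*

*(b) The sequence converges to a local minimizer $(u^\infty,v^\infty)$ of (2.3) with $\gamma=\gamma_{k_*}$, and*
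$$\|v^\infty-v^{\rm or}\|_2\le\frac N{L\sqrt{k_*}}\|\xi\|_2 .$$
*In particular, $v^\infty=v^*$ if $\xi=0$.*

The rest of this section proves Theorem 3. Constants $C$ depend only on $d$ and $\alpha$, and never on $C_0$. We take $\delta:=1/C_0$ small. By (4.2), $m$ is then large. Changing the signs of patterns, we assume $c_j>0$ for $j\in S$.

Let $Tw:=(1-\alpha)w+\alpha K*w$, which is a translation-invariant Markov operator. Call $x,x'$ *neighbours* if $|x-x'|\le L/2$. Let $[w]$ be the maximum of $|w(x)-w(x')|$ over neighbours, and put $[u]:=\max_j[u_j]$. Each point in the support of $K$ is within two neighbour steps of $0$, and
$$\|w-\bar w\|_\infty\le2(N/L)[w].\tag{4.4}$$

We begin with a one-step form of Hamilton's estimate. For any number $\Lambda\ge2$, let $\mathcal I:=[e^{-6\Lambda},7]$ and
$$\Delta(b,b'):=\frac{(b-b')^2}{b+b'},\qquad\eta(b):=b(2\Lambda-\log b).$$
Then $\Lambda b\le\eta(b)\le8\Lambda b$ on $\mathcal I$. We call $w:X\to\mathcal I$ *$(k,\kappa)$-regular* if
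$$k\,\Delta(w(x),w(x'))\le\kappa\big(\eta(w(x))+\eta(w(x'))\big)\tag{4.5}$$
for all neighbours. This is automatic when $k\le\kappa\Lambda$, and it implies
$$|w(x)-w(x')|\le\sqrt{8\kappa\Lambda/k}\,\big(w(x)+w(x')\big).\tag{4.6}$$

**Lemma 3.** *Let $\kappa\ge\kappa_0:=2\cdot4^d/\alpha^2$. If $w$ is $(k,\kappa)$-regular, then $Tw$ is $(k+1,\kappa)$-regular.*

*Proof.* Let $\mu,\mu'$ be the transition laws of $T$ at neighbours $x,x'$. Put $b:=\mu(w)$ and $h:=\eta(b)-\mu(\eta(w))$, and define $b',h'$ likewise. Since $h=\mu(w\log(w/b))$, Pinsker's inequality gives $\mu|w-b|\le\sqrt{2bh}$.

The kernel $K$ is the law of the difference of two independent uniform points of $Q$. Hence $\mu$ and $\mu'$ dominate a common measure of mass $\alpha2^{-d}$, and
$$\alpha2^{-d}|b-b'|\le\mu|w-b|+\mu'|w-b'|\le\sqrt{2(b+b')(h+h')}.$$
Thus $\Delta(b,b')\le\kappa(h+h')$. Because $\Delta$ is jointly convex, averaging (4.5) over translates of the pair gives
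$$k\Delta(b,b')\le\kappa\big(\eta(b)+\eta(b')-h-h'\big).$$
Adding the last two inequalities completes the proof. $\square$

Two consequences follow from (4.6). For $J:=\lceil32\kappa_0\Lambda\rceil$, any $w:X\to\mathcal I$ and neighbours $x,x'$,
$$T^Jw(x')\le3\,T^Jw(x).\tag{4.7}$$
For arbitrary real $w$, applying the lemma with $\Lambda=2$ to $2+w/\|w\|_\infty$ gives
$$[T^nw]\le C(n+1)^{-1/2}\|w\|_\infty.\tag{4.8}$$

From now on $\Lambda=\log m$. The next proposition is the main step. Thresholding can change a value by $\tau_k$ at step $k$, and $\sum_k\tau_k$ grows like $\sqrt k$. Nevertheless, its total effect is only polylogarithmic.

**Proposition 1.** *Let $n\le k_*$, $\ell:=\Lambda\tau$ and $w^1:X\to[0,2]$. For $1\le k<n$, let $w^{k+1}$ be a hard thresholding of $Tw^k+f^k$ at level $\tau_{k+1}$, where $\|f^k\|_\infty<\tau_{k+1}$. Define $E^1:=0$ and $E^{k+1}:=TE^k+f^k$. Suppose that $\|E^k\|_\infty\le\ell$ and $[E^k]\le\ell/\sqrt k$ for $k\le n$. Then, for $k\le n$,*
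$$0\le w^k\le4,\qquad[w^k]\le C\sqrt{\Lambda/k},\qquad\|w^k-T^{k-1}w^1\|_\infty\le C\Lambda^3\tau.\tag{4.9}$$

*Proof.* If $w^k\ge0$, then $Tw^k+f^k>-\tau_{k+1}$, so $w^{k+1}\ge0$. Put $U^k:=w^k-E^k+2\ell\ge\ell$. Where $w^{k+1}\ne0$ we have $U^{k+1}=TU^k$. Where $w^{k+1}=0$ we have
$$U^{k+1}\le3\ell,\qquad|U^{k+1}-TU^k|\le\tau_{k+1}\le\ell.\tag{4.10}$$
Since $\ell\le1$, induction gives $w^k\le U^k\le4$ and $U^k\le T^{k-1}U^1+\ell$.

We next bound the gradient at the edge of the support. Suppose that $k>2J$ and $w^k(x)=0$, and let $x'$ be a neighbour of $x$. For $k-J\le i<k$ we have $\|w^{i+1}-Tw^i\|_\infty\le2\tau_{i+1}\le3\tau_k$. Hence
$$\|w^k-T^Jw^{k-J}\|_\infty\le3J\tau_k.$$
Because $\tau_k\ge m^{-6}$, we may apply (4.7) to $w^{k-J}+\tau_k$. This gives $w^k(x')\le(12J+2)\tau_k$, and so $|U^k(x)-U^k(x')|\le C_1\ell/\sqrt k$ with $C_1=C_1(d,\alpha)$.

Let $\kappa:=\max\{66\kappa_0,C_1^2\}$. We claim that $U^k$ is $(k,\kappa)$-regular. This is automatic for $k\le2J$, and for larger $k$ we use induction. At a pair of neighbours where $w^k$ has no zero, Lemma 3 gives (4.5). At any other pair, the preceding bound gives $k\Delta\le C_1^2\ell/2\le2\kappa\Lambda\ell$, which again implies (4.5). The claim and (4.6) yield the second estimate in (4.9).

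It remains to bound $U^k$ from below. Define
$$\Xi(b):=4\ell\quad(b\le4\ell),\qquad\Xi(b):=b-4\ell\log\frac b{4\ell}\quad(b\ge4\ell).$$
The derivative of $\Xi$ is Lipschitz, $0\le\Xi''(b)\le4\ell/b^2$ almost everywhere, and $|\Xi(b)-b|\le4\ell\Lambda$ on $[\ell,4]$. By (4.10), $\Xi(U^{k+1})=\Xi(TU^k)$ everywhere.

Let $k\ge k_0:=\lceil C\Lambda\rceil$ and $b:=TU^k(x)$. By (4.6), the values of $U^k$ averaged in $b$ differ from $b$ by at most $Cb\sqrt{\Lambda/k}$, which is at most $b/2$ if the constant in $k_0$ is large. Taylor's formula at $b$ gives
$$\Xi(U^{k+1})\ge T\,\Xi(U^k)-C\ell\Lambda/k.$$
For $k\le k_0$, (4.10) gives $U^k\ge T^{k-1}U^1-k_0\tau$. Summing and using $\log k\le10\Lambda$, we find $U^k\ge T^{k-1}U^1-C\ell\Lambda^2$. This proves the third estimate. $\square$

We now estimate the interaction between bands. Let $\mathcal U$ be the space of coefficient vectors supported in $X\times S$. For $u\in\mathcal U$ and any band $i$, write $(DD^\top u)_i=K*u_i+\Gamma_iu$.

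**Lemma 4.** *For $u\in\mathcal U$ and $n\ge0$,*
$$\|T^n\Gamma_iu\|_\infty\le\frac{Cs\varepsilon[u]}{\sqrt{n+1}},\qquad[T^n\Gamma_iu]\le\frac{Cs\varepsilon[u]}{n+1}.$$

*Proof.* By (2.1), $\sum_z\Gamma_{ij}(x,z)=0$. The inner product $\langle d_{x,i},d_{x',j}\rangle$ depends on $x,x'$ only through the intersection of the two windows, so $\Gamma_{ij}(x,-z)=\Gamma_{ij}(x-z,z)$. Put
$$G_z(x):=\sum_{j\in S}\Gamma_{ij}(x,z)\big(u_j(x+z)-u_j(x)\big).$$
Then $\Gamma_iu=\sum_zG_z$ and $G_{-z}(x)=-G_z(x-z)$. Hence the interaction has divergence form:
$$\Gamma_iu=\frac12\sum_{|z|<L}\big(G_z-G_z(\cdot-z)\big),\qquad\sum_z\|G_z\|_\infty\le2s\varepsilon[u].$$
The first estimate follows from (4.8), since $T$ commutes with translations. For the second, split $T^n$ into two nearly equal powers. Apply the first estimate to one and (4.8) to the other. $\square$

Put $\theta_k:=\gamma_k/\lambda$. By (4.1), $v^k=D^\top u^k-\theta_kg^k$ with $\|g^k-B^\top(Bv^k-y)\|_2\le e_k$. Thus, if $u^k\in\mathcal U$, band $i$ of $u^{k+1}$ is a thresholding of $Tu_i^k+f_i^k$, where
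$$f_i^k:=\alpha\Gamma_iu^k-\alpha\theta_k(Dg^k)_i.\tag{4.11}$$
If also $\|u^k\|_\infty\le5$, then (A2) gives $\|g^k\|_\infty\le6\Upsilon+\theta_k\|g^k\|_\infty$. By (4.3) we have $\theta_k\le\frac12$, and so
$$\theta_k\|g^k\|_\infty\le12\theta_k\Upsilon\le\frac{C\delta\tau}{\min\{k,k_*\}}.\tag{4.12}$$

The next result shows that the first $k_*$ steps find the support.

**Proposition 2.** *For $1\le k\le k_*$ we have $u^k\in\mathcal U$, and each band $u_j^k$ with $j\in S$ satisfies (4.9). For $k_*/2\le k\le k_*$ and $j\in S$, we have $u_j^k\ge pc_{\min}/2$ everywhere.*

*Proof.* By (A2) and (4.2), band $j$ of $DB^\top y$ is within $\tau/2$ of $c_j\omega_j$ for $j\in S$, and within $\tau/2$ of zero otherwise. So $u^1\in\mathcal U$, $0\le u^1\le2$, and $\bar u^1_j\ge pc_{\min}-2\tau$ for $j\in S$.

Suppose the first statement holds for $k\le n$, where $n<k_*$. Then $s\varepsilon[u^k]\le C\delta\tau/\sqrt k$. Lemma 4 and (4.12) give $\|f_i^k\|_\infty\le C\delta\tau/\sqrt k<\tau_{k+1}$ for every band, so $u^{n+1}\in\mathcal U$.

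For $E^{n+1}=\sum_{k\le n}T^{n-k}f_j^k$, the same bounds and (4.8) give
$$\|E^{n+1}\|_\infty\le C\delta\tau\sum_{k=1}^n\Big(\frac1{\sqrt{k(n+1-k)}}+\frac1k\Big)\le C\delta\Lambda\tau,$$
$$[E^{n+1}]\le C\delta\tau\sum_{k=1}^n\Big(\frac1{\sqrt k\,(n+1-k)}+\frac1{k\sqrt{n+1-k}}\Big)\le\frac{C\delta\Lambda\tau}{\sqrt{n+1}}.$$
These estimates also hold at all earlier times. For small $\delta$, Proposition 1 applies up to time $n+1$ and closes the induction.

For $k\ge k_*/2$, (4.3), (4.4) and (4.8) show that $T^{k-1}u_j^1$ is within $\tau$ of $\bar u_j^1$. Hence $u_j^k\ge pc_{\min}-C\Lambda^3\tau\ge pc_{\min}/2$. $\square$

We next show that the support survives while the fidelity restores the amplitudes. Let $r:=\lceil C(N/L)^2\rceil$ with $C$ large, so that $r\le k_*/2$ for small $\delta$. Suppose that $w^0,\dots,w^r\in\mathcal U$ satisfy $w_j^{k+1}=Tw_j^k+\alpha\Gamma_jw^k+h_j^k$ for $j\in S$. We unroll this recursion and use (4.4), (4.8) and Lemma 4. The initial term contributes at most $\frac14[w^0]$, and the interaction terms at most $Cs\varepsilon\Lambda\max_{k<r}[w^k]$. Since $s\varepsilon\Lambda\le\delta$,
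$$[w^r]\le\tfrac12\max_{k<r}[w^k]+C\sqrt r\max_{k<r}\|h^k\|_\infty.\tag{4.13}$$
Also, averaging (A2) over $x$ gives
$$\big|m^{-1}\langle B\phi_i,B\phi_j\rangle-\delta_{ij}\bar\omega_j\big|\le\varepsilon\qquad(i,j\in S).\tag{4.14}$$

**Proposition 3.** *The support of $u^k$ equals $X\times S$ for all $k\ge k_*/2$.*

*Proof.* We prove this by induction, together with
$$[u^k]\le\Theta:=C_2\sqrt{\Lambda/k_*},\qquad pc_{\min}/2\le\bar u^k_j\le4\quad(j\in S).\tag{4.15}$$
For a suitable $C_2=C_2(d,\alpha)\ge1$, Proposition 2 gives these statements up to time $k_*$. Suppose they hold up to time $n\ge k_*$. By (4.3) and (4.4), each band is then within $\tau/\sqrt s$ of its mean, so (4.12) applies.

Let $z$ be the vector that is thresholded to produce $u^{n+1}$. For $i\notin S$, (4.11) gives $\|z_i\|_\infty\le C\delta\tau/\sqrt{k_*}<\tau_{n+1}$. For $j\in S$, applying (4.13) to the last $r$ steps gives
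$$[z_j]\le\Theta/2+C\delta\tau\sqrt r/k_*\le\Theta.$$

By (2.1), $\bar z_j=\bar u_j^n-\alpha\theta_nm^{-1}\langle\phi_j,g^n\rangle$. Moreover, $\|v^n-\sum_{i\in S}\bar u_i^n\phi_i\|_2\le2\sqrt m\,\tau$. With (4.14), this gives
$$m^{-1}\langle\phi_j,g^n\rangle=\bar\omega_j(\bar u_j^n-c_j)+\epsilon_j,\qquad|\epsilon_j|\le4s\varepsilon+2\tau+\tau/4+e_n\le4\tau.$$
So $\bar z_j$ is a convex combination of $\bar u_j^n$ and $c_j-\epsilon_j/\bar\omega_j$, and the latter lies in $[c_{\min}/2,2]$. Thus the bands $z_j$ satisfy (4.15), and $z_j\ge pc_{\min}/2-\tau>\tau$. None of their entries is set to zero. $\square$

*Proof of Theorem 3.* Part (a) follows from Propositions 2 and 3.

Let $\Pi$ be the orthogonal projection onto $\mathcal U$. The operator $I-\alpha\Pi(I-DD^\top)$ on $\mathcal U$ is symmetric, has spectrum in $[0,1]$, and fixes the vectors with constant bands. It acts on band $j$ by $Tu_j+\alpha\Gamma_ju$. If $\mu$ is an eigenvalue whose eigenvector has bands of mean zero, then (4.13) gives $\mu^r\le\frac12$. Consequently,
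$$\langle u,(I-DD^\top)u\rangle\ge\|u-\bar u\|_2^2/(2r)\qquad(u\in\mathcal U).$$
Since $\|u-Dv\|_2^2=\|v-D^\top u\|_2^2+\langle u,(I-DD^\top)u\rangle$ and $D^\top\bar u\in V_S$, we obtain
$$\operatorname{dist}(v,V_S)\le C(N/L)\|u-Dv\|_2\qquad(u\in\mathcal U).\tag{4.16}$$
By (4.14), $\|Bw\|_2^2\ge\frac p2\|w\|_2^2$ on $V_S$.

Put $\theta:=\theta_{k_*}$. The last two bounds show that the quadratic
$$G(u,v):=\tfrac\theta2\|Bv-y\|_2^2+\tfrac12\|u-Dv\|_2^2$$
is strictly convex on $\mathcal U\times\mathbb R^X$. The Hessian of $G_0(u):=\min_vG(u,v)$ therefore has spectrum in $(0,1]$.

For $k\ge k_*$, condition (4.1) places $v^k$ within $\theta e_k$ of the minimizer of $G(u^k,\cdot)$. By part (a), $u^{k+1}$ is then within $\theta e_k$ of $u^k-\alpha\nabla G_0(u^k)$. This is a strict contraction with vanishing errors, so $(u^k,v^k)$ converges to the minimizer $(u^\infty,v^\infty)$ of $G$.

The entries of $u^\infty$ on $X\times S$ are at least $\tau_{k_*}$. Near $u^\infty$, the $\ell_0$ norm is therefore constant on $\mathcal U$ and larger by at least one off $\mathcal U$. Hence the limit is a local minimizer of $F$.

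Comparison with $(Dv^*,v^*)$ gives $\|u^\infty-Dv^\infty\|_2^2\le\theta\|\xi\|_2^2$. By (4.16), we can write $v^\infty-v^{\rm or}=w+w'$ with $w\in V_S$ and $\|w'\|_2\le C(N/L)\sqrt\theta\,\|\xi\|_2$. Varying $G$ in the directions $(D\phi_j,\phi_j)$, $j\in S$, shows that $B(v^\infty-v^{\rm or})\perp BV_S$. Hence $\|Bw\|_2\le\|w'\|_2$, and
$$\|v^\infty-v^{\rm or}\|_2\le C(N/L)\sqrt{\theta/p}\,\|\xi\|_2.$$
Since $\theta\le C\delta p/k_*$, part (b) follows. $\square$

## 5 Applications to Deblurring and Inpainting

In this section we verify (A1) and (A2) for three kinds of frames and compare the resulting error with that of the $\ell_1$ model. A *cell* is a cube $Px+\{0,\dots,P-1\}^d$.

**Proposition 4.** *Conditions (A1) and (A2) hold in the following cases, with probability at least $1-1/m$ in (a) and (b).*

*(a) Generic patterns. Let $L=P$ and $M\ge3$. Let the values of the $\phi_j/\sqrt M$ on a cell be the columns $o_j$ of a uniformly random matrix in $SO(M)$. Let $B$ be any fixed nonzero matrix with $\|B^\top B\|_{\infty\to\infty}\le1$ and $(B^\top B)(t,t')=0$ for $|t-t'|\ge P$. Then we may take $\varepsilon=C\sqrt{\Lambda/M}$ and $p=\operatorname{tr}(B^\top B)/m$.*

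*(b) Sinusoids. Let the $\phi_j$ be the real Fourier basis of period $P$, and let $L=JP$ for an integer $J$. Choose the point of $W$ in each residue class independently and uniformly. Let $B$ be convolution with an even probability kernel $b$ supported in $|t|\le P$, followed by restriction to a fixed union $\Omega$ of cells. Write $b*\phi_j=\hat b_j\phi_j$. Then we may take $\varepsilon=C(1/J+J^d\sqrt{\Lambda/M})$ and $p=(|\Omega|/m)\min_{j\in S}\hat b_j^2$, provided this is positive.*

*(c) A deterministic framelet system. Let $L=P$ be an odd prime and $\chi$ the Legendre symbol. Let the patterns be the translates of $\prod_{i=1}^d(\chi(t_i)+P^{-1/2})$, and let $B$ be restriction to a nonempty union $\Omega$ of cells. Then we may take $\varepsilon=C\log P/\sqrt P$ and $p=|\Omega|/m$.*

*Proof.* (a) A $1$-Lipschitz function on $SO(M)$ deviates from its mean by more than $r$ with probability at most $Ce^{-Mr^2/C}$ [15]. For a fixed matrix $Z$, the function $o_i^\top Zo_j$ is $2\|Z\|_2$-Lipschitz and has mean $\delta_{ij}\operatorname{tr}Z/M$. So its deviation is at most $C\|Z\|_2\sqrt{\Lambda/M}$, except with probability $m^{-6}$.

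We have $\langle d_{x,i},d_{x+z,j}\rangle=M^{-1}o_i^\top Zo_j$ for a coordinate projection $Z$ of trace $M^2K(z)$. At most $2^dM$ values of $z$ contribute, so a union bound gives (A1).

Next, $\langle d_{x,i},B^\top B\phi_j\rangle=o_i^\top Zo_j$ with $Z(t,t'):=\sum_{t''\equiv t'\ (\mathrm{mod}\ P)}(B^\top B)(t,t'')$ for $t,t'\in x+Q$. The absolute row sums of $Z$ are at most $1$ and its absolute column sums at most $3^d$. Its diagonal agrees with that of $B^\top B$. So (A2) holds with $\omega_j(x)$ equal to the average of this diagonal over $x+Q$.

(b) We use McDiarmid's inequality [14]: if changing one of $M$ independent variables changes a function by at most $c$, then its deviation from the mean exceeds $r$ with probability at most $2e^{-2r^2/(Mc^2)}$.

The function $\phi_i\phi_j-\delta_{ij}$ is bounded by $2$ and sums to zero on each cell. For $z\notin P\mathbb Z^d$, independence gives
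$$\mathbb E\,\Gamma_{ij}(x,z)=L^{-2d}\sum_{t\in Q\cap(Q+z)}(\phi_i\phi_j-\delta_{ij})(x+t)=O(L^{-d}/J).$$
Moving one point of $W$ changes $\Gamma_{ij}(x,z)$ by $O(M^{-2})$, so the deviation is $O(M^{-3/2}\sqrt\Lambda)$. At most $(2L)^d$ such $z$ contribute. At most $(2J)^d$ values $z\in P\mathbb Z^d$ contribute, each by at most $2/M$. This gives (A1).

Next, $B^\top B\phi_j=\hat b_j\,b*(\mathbf 1_\Omega\phi_j)$ is bounded by $\sqrt2$. Its inner product with $d_{x,i}$ has deviation $O(\sqrt{\Lambda/M})$ and mean
$$\hat b_jL^{-d}\langle b*(\mathbf 1_{x+Q}\phi_i),\mathbf 1_\Omega\phi_j\rangle=\delta_{ij}\hat b_j^2\,\frac{|(x+Q)\cap\Omega|}{L^d}+O(1/J).$$
The error comes from the $O(L^d/J)$ pixels within distance $P$ of the boundary of $x+Q$. This gives (A2).

(c) The patterns are orthogonal because $\sum_{t\bmod P}\chi(t)=0$ and $\sum_{t\bmod P}\chi(t-i)\chi(t-j)=P\delta_{ij}-1$. For $i\not\equiv j$, the latter sum over any interval of length at most $P$ is $O(\sqrt P\log P)$, by Weil's bound [13]. Hence $\phi_i\phi_j-\delta_{ij}$ has sum $O(M\log P/\sqrt P)$ over any box with sides at most $P$. The intersection of two windows is such a box, and the intersection of a window with $\Omega$ is a union of at most $2^d$ of them. Both conditions follow, with $\omega_j(x)=|(x+Q)\cap\Omega|/M$. $\square$

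In case (c) the rows of $D$ are all translates of $M$ orthogonal filters, as in the framelet system used in [6]. Case (a) includes a uniform motion blur of length $\ell\le P$, after which a fraction $q$ of the pixels is retained, in arbitrary positions. Then $p=q/\ell$.

**Corollary 1.** *In case (a), let $B$ have at most $m$ rows, and let $\xi$ be independent Gaussian white noise of standard deviation $\sigma\le c_{\min}/2$. Suppose that*
$$Cs^2(pc_{\min})^{-2}\Lambda^8\le M\le\sqrt m.$$
*Take $\tau=pc_{\min}/(C_0\Lambda^3)$ and $k_*=mN^2$, with $\lambda$ and $e_k$ as in Theorem 3. Then, with probability at least $1-C/m$,*
$$\|v^\infty-v^*\|_2^2\le\frac{C\sigma^2(s+\Lambda)}p,\qquad\|\hat v-v^*\|_2^2\ge\frac{\sigma^2p\,m}{CM},$$
*where $\hat v$ is any minimizer of the $\ell_1$ model with any regularization parameter.*

*Proof.* The hypothesis implies that $m$ is large and $pm/M\ge m^{1/4}$. By Gaussian concentration, with the stated probability,
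$$\|DB^\top\xi\|_\infty\le C\sigma\sqrt{\Lambda/M},\qquad\tfrac12\sigma\sqrt{pm}\le\|B^\top\xi\|_2\le\|\xi\|_2\le2\sigma\sqrt m,$$
and $|\langle B^\top\xi,v^*\rangle|\le C\sigma\sqrt\Lambda\|v^*\|_2$. Likewise, the projection of $\xi$ onto $BV_S$ has squared norm at most $C\sigma^2(s+\Lambda)$.

The lower bound on $M$ now gives (4.2) and (4.3). Theorem 3 yields $\|v^\infty-v^{\rm or}\|_2\le\sigma$, and (4.14) yields $\|v^{\rm or}-v^*\|_2^2\le C\sigma^2(s+\Lambda)/p$. The second estimate follows from Theorem 1(b). $\square$

For fixed $s$, $p$ and $c_{\min}$ we may take $M$ of order $\log^8m$. When $\sigma>0$, the peak signal-to-noise ratio of the FPPA then exceeds that of the best $\ell_1$ solution by at least $10\log_{10}m-O(\log\log m)$ dB. When $\sigma=0$, the FPPA exactly fills holes that cover a constant fraction of the image. Every global minimizer of (2.4) already fails in a hole of polylogarithmic size.

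## 6 Conclusion

We have shown that the fixed-point proximity algorithm, with an envelope parameter decreasing like $1/k$, carries a texture across distances far greater than the size of its atoms. It does so exactly for noiseless data, and with oracle accuracy in the setting of Theorem 3. Global minimizers of the $\ell_1$ model cannot do this, and neither can those of the $\ell_0$ model. In these problems the advantage comes from the particular local minimizer that the algorithm selects.

The results concern exactly periodic textures, which estimators designed for that purpose can also recover. What they establish is the reach of a general-purpose iteration. The constants are far from practical values. For the sliding Fourier frame we have treated only the class (3.4) and strip-shaped gaps, and the $7\times7$ cosine frame of [6] is covered by neither recovery theorem. Extending the analysis to that frame, and to images containing several textures, remains open.

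## References

1. L. D. Abreu and M. Speckbacher. Donoho–Logan large sieve principles for modulation and polyanalytic Fock spaces. arXiv:1808.02258.
2. L. A. Caffarelli and J. L. Vázquez. A free-boundary problem for the heat equation arising in flame propagation. *Trans. Amer. Math. Soc.* 347, 1995.
3. J.-F. Cai, J. K. Choi and J. Yang. Approximation theory of wavelet frame based image restoration. arXiv:2208.10416.
4. E. J. Candès, Y. C. Eldar, D. Needell and P. Randall. Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.* 31, 2011.
5. D. L. Donoho and B. F. Logan. Signal recovery and the large sieve. *SIAM J. Appl. Math.* 52, 1992.
6. R. Fang, Y. Xu and M. Yan. Inexact fixed-point proximity algorithm for the $\ell_0$ sparse regularization problem. arXiv:2404.17689.
7. S. Foucart. Dictionary-sparse recovery via thresholding-based algorithms. *J. Fourier Anal. Appl.* 22, 2016.
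8. O. G. Guleryuz. Nonlinear approximation based image recovery using adaptive sparse reconstructions and iterated denoising, Parts I and II. *IEEE Trans. Image Process.* 15, 2006.
9. R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1, 1993.
10. J. Hermon, X. Huang, F. Pedrotti and J. Salez. Concentration of information on discrete groups. arXiv:2409.16869.
11. Y. Jiao, B. Jin and X. Lu. A primal dual active set with continuation algorithm for the $\ell^0$-regularized optimization problem. *Appl. Comput. Harmon. Anal.* 39, 2015.
12. E. J. King, G. Kutyniok and X. Zhuang. Analysis of inpainting via clustered sparsity and microlocal analysis. *J. Math. Imaging Vision* 48, 2014.
13. C. Mauduit and A. Sárközy. On finite pseudorandom binary sequences I: Measure of pseudorandomness, the Legendre symbol. *Acta Arith.* 82, 1997.
14. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.
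15. E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
16. O. Mokrý and P. Rajmic. Audio inpainting: revisited and reweighted. arXiv:2001.02480.
17. L. Shen, Y. Xu and X. Zeng. Wavelet inpainting with the $\ell_0$ sparse regularization. *Appl. Comput. Harmon. Anal.* 41, 2016.
18. K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 1971.
19. Y. Zhang, B. Dong and Z. Lu. $\ell_0$ minimization for wavelet frame based image restoration. *Math. Comp.* 82, 2013.
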